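# A Sharp Gain-Phase Energy Inequality for Strongly Positive Real MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable minimum-phase SISO system with unit gain at infinite frequency, the logarithmic gain curve and the phase curve have the same $\mathcal L_2$ norm. We determine what becomes of this identity in the MIMO Bode plot formed by singular values and sectorial phases. For strongly positive real $m\times m$ systems $G\neq I$ with $G(\infty)=I$, the ratio of the $\mathcal L_2$ norm of the phases to that of the logarithmic gains takes exactly the values in
$$[1,K),\qquad K=\frac{\pi}{2\log(1+\sqrt2)}=1.7822\ldots,$$
for every $m\ge2$. The ratio equals one if and only if the frequency response is normal at every frequency. The same range holds for stable, minimum-phase, frequency-wise sectorial $2\times2$ systems with $G(\infty)=I$. For such systems of larger size, we show that the ratio lies between $1$ and $\sqrt2K$. The upper bounds rest on a new inequality among the phases, singular values and eigenvalues of a sectorial matrix.

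## 1. Introduction

The two halves of the Bode diagram of a stable minimum-phase single-input single-output (SISO) system carry the same information, since each is a Hilbert transform of the other [2]. The simplest quantitative form of this fact is Parseval's identity. If $g(\infty)=1$, then
$$\int_0^\infty \big(\angle g(j\omega)\big)^2\,d\omega=\int_0^\infty \big(\log|g(j\omega)|\big)^2\,d\omega. \tag{1.1}$$
A designer therefore cannot obtain phase shift without a definite amount of gain variation, nor the other way round.

Chen, Wang, Khong and Qiu [5] equipped multi-input multi-output (MIMO) linear time-invariant (LTI) systems with a Bode plot. For an $m\times m$ frequency-wise sectorial system, it consists of $m$ singular value curves and $m$ phase curves. The phases are the canonical angles of the frequency response [9, 16]. It is natural to ask whether either family of curves controls the size of the other.

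Two classical tools suggest themselves, and neither settles the question. The scalar relation can be applied to the determinant, but this sees only the sum of the phases and the sum of the logarithmic gains. One can also work with the characteristic loci [12]. However, the eigenvalues bound both the gains and the phases from the same side [16], so they give no comparison between the two. For the system
$$\begin{bmatrix}1&2f(s)\\0&1\end{bmatrix},\qquad \|f\|_\infty<1, \tag{1.2}$$
the determinant and both characteristic loci are identically one. Its phases can nevertheless be arbitrarily close to $\pm\pi/2$.

Earlier multivariable gain-phase relations [8, 4] attach a phase to each pair of left and right singular vectors. They involve the variation of these vectors with frequency, which the Bode plot does not display. Anderson and Green [1] relate gain and phase errors in the supremum norm, with constants depending on the system order. At the matrix level, known inequalities compare phases with eigenvalue angles and with the phases of products and geometric means [16, 17], or singular values with the Hermitian part [7]. We are not aware of an earlier bound on the size of the sectorial phase plot in terms of the gain plot alone.

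The purpose of this paper is to give such a bound and to find its best constant. We call the two sides of (1.1), summed over the $m$ curves, the phase energy and the gain energy. For stable, minimum-phase, frequency-wise sectorial systems with $G(\infty)=I$, we prove the following.

* The phase energy is at least the gain energy.
* The phase energy is at most $K^2$ times the gain energy if $G$ is strongly positive real, or if its phases stay less than $\pi/2$ away from their mean. The second condition always holds for $m=2$. The constant is optimal for each $m\geq2$.
* Without either condition, the phase energy is at most $\big(1+(1-2/m)^2\big)K^2$ times the gain energy. We do not claim that this constant is optimal for $m\ge3$.

The first statement is a short consequence of majorization results from [6, 17]. The upper bounds are the main contribution. The constant $K$ comes from the matrix $\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$, which appears in [5] as the nondiagonal block in the decomposition of a semi-sectorial matrix. Its phases are $\pm\pi/2$ and its logarithmic gains are $\pm\log(1+\sqrt2)$. We show that no positive real system of any size or order, normalized as above, obtains phase from gain more efficiently than this block does.

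The number $K$ is also Krivine's bound for Grothendieck's constant [10], though we use no connection between the two problems. Our general plan is to prove a pointwise inequality containing a harmonic term that integrates to zero. This plan is familiar from sharp inequalities for conjugate functions [11].

Section 2 collects the matrix preliminaries. Section 3 proves the matrix gain-phase inequality, and Section 4 derives the theorem for systems. Section 5 treats sharpness and consequences, and Section 6 concludes. We write $\operatorname{Re}C=(C+C^*)/2$ and $\operatorname{Im}C=(C-C^*)/(2j)$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\prec$ is majorization. Logarithms are natural.

## 2. Gains and Phases of a Complex Matrix

A matrix $C\in\mathbb C^{m\times m}$ is *sectorial* if $x^*Cx\ne0$ for all $x\neq0$. It can then be written as
$$C=T^*\operatorname{diag}\{e^{j\phi_1},\dots,e^{j\phi_m}\}\,T,\qquad \phi_1\ge\dots\ge\phi_m,\quad \phi_1-\phi_m<\pi,$$
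with $T$ nonsingular. The *phases* $\phi(C)=(\phi_1,\dots,\phi_m)$ are unique up to a common multiple of $2\pi$, and they can be chosen locally continuous in $C$. The matrix is *strictly accretive* if $\operatorname{Re}C>0$. In that case the phases are taken in $(-\pi/2,\pi/2)$. We denote the vector of logarithmic gains by $r(C)$, so that $r_i(C)=\log\sigma_i(C)$.

We use the following facts; see [16].

* **(P1)** With angles taken in $[\phi_m,\phi_1]$,
$$\phi_i=\max_{\dim\mathcal M=i}\ \min_{0\ne x\in\mathcal M}\angle x^*Cx=\min_{\dim\mathcal N=m-i+1}\ \max_{0\ne x\in\mathcal N}\angle x^*Cx .$$
In particular, the phases of a principal submatrix interlace those of $C$.
* **(P2)** The eigenvalue angles lie in $[\phi_m,\phi_1]$, and $\sum_i\phi_i=\angle\det C$ modulo $2\pi$.
* **(P3)** If $C$ is strictly accretive, the numbers $\tan\phi_i$ are the eigenvalues of $(\operatorname{Re}C)^{-1}\operatorname{Im}C$, and $\det\operatorname{Re}C=|\det C|\prod_i\cos\phi_i$.

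If the phases lie in $(-\pi,\pi)$, then (P2) shows that the principal logarithm of $C$ exists.

**Lemma 2.1.** *Let $C$ be sectorial with phases in $(-\pi,\pi)$, and let $Z=\log C$. Then*
$$\|r(C)\|^2-\|\phi(C)\|^2\le\operatorname{Re}\operatorname{tr}Z^2,$$
*with equality if and only if $C$ is normal.*

*Proof.* Cohen's inequality [6] states that $r(e^Z)\prec\lambda(\operatorname{Re}Z)$. We claim that also $\lambda(\operatorname{Im}Z)\prec\phi(C)$. After multiplying $C$ by a unimodular scalar, we may assume for this claim that $C$ is strictly accretive. Then so is
$$R=C^{1/2}=\frac2\pi\int_0^\infty(I+t^2C^{-1})^{-1}dt .$$

The relation $2\phi(R)\prec\phi(C)$ is a case of the geometric mean inequality in [17]. We include an argument for completeness. Write $R=T^*DT$ with $D=\operatorname{diag}\{e^{j\phi_i(R)}\}$. Then $C$ is congruent to $B=D\,TT^*D$. Let $\Sigma_k$ be the sum of the phases of the leading $k\times k$ block of $B$, with $\Sigma_0=0$. By (P2), $\Sigma_k-\Sigma_{k-1}=2\phi_k(R)$ modulo $2\pi$. The left side lies in $(-\pi/2,\pi/2)$ by interlacing, and the right side lies in $(-\pi,\pi)$, so they are equal. Interlacing now gives
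$$2\sum_{i\le k}\phi_i(R)=\Sigma_k\le\sum_{i\le k}\phi_i(C),$$
with equality for $k=m$.

Iterating, we obtain $2^n\phi(C^{1/2^n})\prec\phi(C)$. By (P3), the left side tends to $\lambda(\operatorname{Im}Z)$, which proves the claim. Consequently,
$$\|r(C)\|^2-\|\phi(C)\|^2\le\operatorname{tr}(\operatorname{Re}Z)^2-\operatorname{tr}(\operatorname{Im}Z)^2=\operatorname{Re}\operatorname{tr}Z^2 .$$

Equality is clear for normal $C$. Conversely, equality forces $r(C)=\lambda(\operatorname{Re}Z)$ by strict convexity, and hence $\operatorname{tr}e^{Z^*}e^Z=\operatorname{tr}e^{Z^*+Z}$. By a theorem of So [14], this holds only if $Z$ is normal. ∎

## 3. A Matrix Gain-Phase Inequality

We now seek an inequality in the opposite direction. Throughout this section, $C$ is sectorial with phases in $(-\pi,\pi)$. Its Cayley transform is
$$X=(I-C)(I+C)^{-1},\qquad\text{so that}\qquad C=(I-X)(I+X)^{-1}.$$
Let $\tau_1\ge\dots\ge\tau_m$ be the singular values of $X$. Define the constants
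$$r_0=\log(1+\sqrt2),\qquad K=\frac{\pi}{2r_0},\qquad \kappa=2\sqrt2\,r_0,\qquad \eta=\kappa\log2-2r_0^2 .$$
Numerically, $r_0=0.88137\ldots$, $\kappa=2.49290\ldots$ and $\eta=0.17430\ldots$. Note that $\sinh r_0=1$ and $\cosh r_0=\sqrt2$.

**Theorem 3.1 (Matrix gain-phase inequality).** *Let $C$ be sectorial with phases in $[-\pi/2-\delta,\ \pi/2+\delta]$, where $0\le\delta<\pi/2$. Then*
$$\|\phi(C)\|^2\le\Big(1+\frac{4\delta^2}{\pi^2}\Big)K^2\Big(\|r(C)\|^2+\kappa\log|\det(I-X^2)|\Big). \tag{3.1}$$
*If $C$ is strictly accretive and $C\neq I$, then (3.1) holds with $\delta=0$ and strict inequality.*

The last term in (3.1) depends only on the eigenvalues of $C$. The proof compares both the gains and the phases with the numbers $\tau_i$, and it needs four lemmas. Put
$$\ell(\tau)=\log\frac{1+\tau^2}{1-\tau^2}\quad(0\le\tau<1),\qquad \ell(\tau)=\infty\quad(\tau\ge1).$$

**Lemma 3.2.** *We have*
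$$\sum_i\log\cosh r_i(C)=\sum_i\log(1+\tau_i^2)-\log|\det(I-X^2)|. \tag{3.2}$$
*Moreover, $C$ is strictly accretive if and only if $\tau_1<1$. In that case,*
$$\sum_i\log\cosh r_i(C)\le\sum_i\ell(\tau_i),\qquad \sum_i\log\sec\phi_i(C)\le\sum_i\ell(\tau_i). \tag{3.3}$$

*Proof.* Since $C(I+X)=I-X$,
$$(I+X)^*(I+C^*C)(I+X)=2(I+X^*X),\qquad (I+X)^*(\operatorname{Re}C)(I+X)=I-X^*X .$$
We have $\prod_i\cosh r_i=\det(I+C^*C)/(2^m|\det C|)$, so the first identity gives (3.2). The second gives the accretivity criterion. Together with (P3), it also gives
$$\prod_i\cos\phi_i=\frac{\prod_i(1-\tau_i^2)}{|\det(I-X^2)|}.$$

The functions $\log(1+e^{2u})$ and $-\log(1-e^{2u})$ are increasing and convex for $u<0$. Weyl's majorant theorem [3, Theorem II.3.6] therefore yields
$$\prod_i(1-\tau_i^2)\le\prod_i(1-|\lambda_i(X)|^2)\le|\det(I-X^2)|\le\prod_i(1+|\lambda_i(X)|^2)\le\prod_i(1+\tau_i^2).$$
The lower estimate gives the first inequality in (3.3), and the upper estimate gives the second. ∎

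The bounds (3.3) deteriorate as $\tau_1\to1$, which is exactly where the extremal case lies. We therefore remove the large singular values of $X$ and account for them by their number.

Let $k\in\{0,\dots,m\}$ be such that $\tau_i<1$ for all $i>k$. Let $X_k$ be obtained from a singular value decomposition of $X$ by replacing $\tau_1,\dots,\tau_k$ with zeros. Then $C_k=(I-X_k)(I+X_k)^{-1}$ is strictly accretive, and its Cayley transform is $X_k$.

**Lemma 3.3.** *For every $\theta>0$ and either choice of sign,*
$$\#\{i:\pm\phi_i(C)>\theta\}\le k+\#\{i:\pm\phi_i(C_k)>\theta\}.$$
*The same holds with $r_i$ in place of $\phi_i$.*

*Proof.* The matrices $X$ and $X_k$ agree on a subspace $\mathcal V$ of codimension $k$. Hence $C$ and $C_k$ agree on $\mathcal W=(I+X)\mathcal V$, which also has codimension $k$.

Suppose that $p$ phases of $C$ exceed $\theta$. By (P1), there is a $p$-dimensional subspace on which the principal angle of $x^*Cx$ exceeds $\theta$ for $x\neq0$. Its intersection with $\mathcal W$ has dimension at least $p-k$, and there $x^*C_kx=x^*Cx$. By (P1) again, at least $p-k$ phases of $C_k$ exceed $\theta$.

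The other sign is treated in the same way. For the gains, apply the Courant–Fischer theorem to $\|Cx\|/\|x\|$. ∎

The next lemma is modeled on the inequalities of Rotfel'd and Thompson for concave functions of singular values [13, 15].

**Lemma 3.4.** *For every $L>0$,*
$$\sum_i\min\{\log\cosh r_i(C),\,L\}\le\sum_i\min\{\ell(\tau_i),\,2L\}. \tag{3.4}$$
*If $C$ is strictly accretive, then*
$$\|\phi(C)\|^2\le\sum_i\psi(\tau_i),\qquad \psi(\tau):=2\arcsin^2\sqrt{\frac{2\tau^2}{1+\tau^2}} . \tag{3.5}$$

*Proof.* Let $k=\#\{i:\ell(\tau_i)>2L\}$. Applying Lemma 3.3 with both signs gives, for every $u>0$,
$$\#\{i:\log\cosh r_i(C)>u\}\le2k+\#\{i:\log\cosh r_i(C_k)>u\}.$$
Integrate over $u\in(0,L)$ and apply (3.3) to $C_k$. The left side of (3.4) is then at most $2kL+\sum_{i>k}\ell(\tau_i)$, which is the right side of (3.4).

If $C$ is strictly accretive, the same argument gives
$$\sum_i\min\{\log\sec\phi_i(C),\,L\}\le\sum_i\min\{\ell(\tau_i),\,2L\}. \tag{3.6}$$
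Define $h$ on $[0,\infty)$ by $h(\log\sec\phi)=\phi^2$ for $0\le\phi<\pi/2$. Then $h(0)=0$, and $h'(\log\sec\phi)=2\phi/\tan\phi$ decreases from $2$ to $0$. Thus $h''\le0$ and
$$h(v)=\int_0^\infty\min\{v,L\}\,\big(-h''(L)\big)\,dL .$$
Integrating (3.6) against $-h''$ yields $\|\phi(C)\|^2\le2\sum_ih\big(\ell(\tau_i)/2\big)$. Finally, $\log\sec\phi=\ell(\tau)/2$ is equivalent to $\sin^2\phi=2\tau^2/(1+\tau^2)$. This proves (3.5). ∎

Extend $\psi$ by setting $\psi(\tau)=\pi^2/2$ for $\tau\ge1$. It remains to prove an inequality in one variable.

**Lemma 3.5.** *For every $\tau\ge0$,*
$$\frac{\psi(\tau)}{K^2}+\min\{(\kappa-2)\,\ell(\tau),\ \eta\}\le\kappa\log(1+\tau^2).$$
*The inequality is strict for $0<\tau<1$.*

*Proof.* For $\tau\ge1$, the left side equals $2r_0^2+\eta=\kappa\log2$, and the claim is clear. For $\tau<1$, put $t=2\tau^2/(1+\tau^2)\in[0,1)$. The claim becomes
$$E(t):=-\kappa\log(1-t/2)-\frac2{K^2}\arcsin^2\sqrt t\ \ge\ \min\{-(\kappa-2)\log(1-t),\ \eta\}.$$

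Recall that $\arcsin^2\sqrt t=\sum_{n\ge1}a_nt^n$ on $[0,1]$, where $a_n=4^n\big/\big(2n^2\binom{2n}{n}\big)$. Hence $E(t)=\sum_{n\geq1}e_nt^n$ with
$$e_n=\frac{\kappa}{n2^n}-\frac{2a_n}{K^2},\qquad e_1=0.6167\ldots,\quad e_2=0.1017\ldots,\quad e_3=-0.0080\ldots .$$
The sequence $n2^na_n$ is increasing, because its successive ratios are $4n/(2n+1)$. Therefore $e_n<0$ for all $n\ge3$. Since $E(1)=\eta$, it follows that on $[0,1]$
$$E(t)\ge p(t):=e_1t+e_2t^2-(e_1+e_2-\eta)\,t^3,\qquad e_1+e_2-\eta=0.5441\ldots .$$

On $(0,0.3]$, the concave function $p(t)/t$ exceeds $0.598$, as its values at the two end points show. The increasing function $-(\kappa-2)\log(1-t)/t$ stays below $0.587$ there.

On $[0.3,1]$, the polynomial $p$ is concave, with $p(0.3)>0.179>\eta$ and $p(1)=\eta$. So $p>\eta$ on $[0.3,1)$. ∎

*Proof of Theorem 3.1.* We first bound the phases. Let
$$a=\max\{\phi_1(C),0\},\qquad b=\max\{-\phi_m(C),0\}.$$
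Both numbers are at most $\pi/2+\delta$, and sectoriality gives $a+b\le\pi$. Hence $a^2+b^2\le\pi^2/2+2\delta^2$.

Take $k=\#\{i:\tau_i\ge1\}$. By Lemma 3.3, and by (3.5) applied to $C_k$,
$$
\begin{aligned}
\|\phi(C)\|^2&=\int_0^a2\theta\,\#\{i:\phi_i(C)>\theta\}\,d\theta+\int_0^b2\theta\,\#\{i:\phi_i(C)<-\theta\}\,d\theta\\
&\le k(a^2+b^2)+\|\phi(C_k)\|^2\ \le\ \Big(1+\frac{4\delta^2}{\pi^2}\Big)\sum_i\psi(\tau_i).
\end{aligned}\tag{3.7}
$$

Next we bound the gains. Let $H(r)=\kappa\log\cosh r-r^2$, so that $H'(r)=\kappa\tanh r-2r$. The function $(\tanh r)/r$ decreases for $r>0$, and $H'(r_0)=0$. Thus the maximum of the even function $H$ is $H(r_0)=\eta/2$. Also, $r^2\ge2\log\cosh r$. Together these give
$$H(r)\le\min\{(\kappa-2)\log\cosh r,\ \eta/2\}.$$
Applying (3.4) with $L=\eta/(2\kappa-4)$, we get
$$\sum_iH(r_i(C))\le\sum_i\min\{(\kappa-2)\ell(\tau_i),\ \eta\}.$$

Lemma 3.5 and identity (3.2) now yield
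$$\frac1{K^2}\sum_i\psi(\tau_i)\le\kappa\sum_i\log(1+\tau_i^2)-\sum_iH(r_i(C))=\|r(C)\|^2+\kappa\log|\det(I-X^2)| .$$
Combined with (3.7), this proves (3.1). If $C\ne I$ is strictly accretive, then $0<\tau_1<1$, and Lemma 3.5 is strict for $\tau_1$. ∎

The eigenvalue terms in Lemma 2.1 and Theorem 3.1 vanish when all eigenvalues equal one.

**Corollary 3.6.** *If $C$ is strictly accretive and all its eigenvalues equal one, then*
$$\|r(C)\|\le\|\phi(C)\|\le K\,\|r(C)\| .$$

This is a multiplicative counterpart of the fact that the real and imaginary parts of a nilpotent matrix have the same Frobenius norm.

## 4. Gain and Phase Energies of MIMO LTI Systems

Let $\mathcal{RH}_\infty^{m\times m}$ denote the real rational proper stable transfer matrices. Following [5], a system $G\in\mathcal{RH}_\infty^{m\times m}$ is *frequency-wise sectorial* if $G(j\omega)$ is sectorial for all $\omega\in[-\infty,\infty]$. It is *strongly positive real* if $G(j\omega)$ is strictly accretive for all such $\omega$. We consider the class
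$$\mathfrak M_m=\{G:\ G,\,G^{-1}\in\mathcal{RH}_\infty^{m\times m},\ \ G(\infty)=I,\ \ G\text{ is frequency-wise sectorial}\}.$$
Every strongly positive real system with $G(\infty)=I$ belongs to $\mathfrak M_m$, since $\operatorname{Re}G(s)>0$ throughout the closed right half plane.

For $G\in\mathfrak M_m$, we choose the phases to be continuous in $\omega$ and to vanish at $\omega=+\infty$. The function $\det G$ has no zeros in the closed right half plane, so it has an analytic logarithm there that vanishes at infinity. Put
$$g=\exp\Big(\frac1m\log\det G\Big).$$
By (P2) and continuity, the *mean phase* satisfies
$$\frac1m\sum_i\phi_i(G(j\omega))=\operatorname{Im}\log g(j\omega). \tag{4.1}$$
In particular, the mean phase vanishes at $\omega=0$, so our choice agrees with the convention of [5].

Define the *gain energy* and the *phase energy* by
$$\mathcal E_\sigma(G)=\int_0^\infty\sum_i\log^2\sigma_i(G(j\omega))\,d\omega,\qquad \mathcal E_\phi(G)=\int_0^\infty\sum_i\phi_i^2(G(j\omega))\,d\omega .$$
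Both can be read from the MIMO Bode plot. Both are finite, because $G(j\omega)-I=O(1/\omega)$.

**Theorem 4.1 (Gain-phase energy theorem).** *Let $m\ge2$ and $G\in\mathfrak M_m$ with $G\ne I$.*

1. *$\mathcal E_\sigma(G)\le\mathcal E_\phi(G)$, with equality if and only if $G(j\omega)$ is normal for all $\omega$.*
2. *Suppose that $G$ is strongly positive real, or that at each frequency every phase differs from the mean phase by less than $\pi/2$. The latter always holds if $m=2$. Then*
$$\mathcal E_\phi(G)<K^2\,\mathcal E_\sigma(G).$$
3. *In all cases,*
$$\mathcal E_\phi(G)\le\Big(1+\big(1-\tfrac2m\big)^2\Big)K^2\,\mathcal E_\sigma(G).$$

The next lemma shows that the eigenvalue terms in the two matrix inequalities integrate to zero.

**Lemma 4.2.** *Let $F$ be a square matrix function, analytic in a neighborhood of the closed right half plane and of infinity, with $F(\infty)=I$ and $F(\bar s)=\overline{F(s)}$. Suppose that no $F(j\omega)$ has an eigenvalue in $(-\infty,0]$. Put $Z=\log F$ and $X=(I-F)(I+F)^{-1}$. Then*
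$$\int_0^\infty\operatorname{Re}\operatorname{tr}Z(j\omega)^2\,d\omega=0,\qquad\int_0^\infty\log\big|\det\big(I-X(j\omega)^2\big)\big|\,d\omega=0 .$$

*Proof.* For $t\ge0$, the function $\det(tI+F)$ has no zeros on the extended imaginary axis. By the argument principle, its number of zeros in the right half plane does not depend on $t$. For large $t$ this number is zero. Hence $F(s)$ has no eigenvalue in $(-\infty,0]$ anywhere in the closed right half plane.

It follows that $Z$ is analytic there, that its eigenvalues lie in the strip $|\operatorname{Im}w|<\pi$, and that $Z(s)=O(1/s)$. The function $\log\cosh(w/2)$ is analytic in this strip and is $O(w^2)$ at the origin. Thus $\operatorname{tr}Z^2$ and $\operatorname{tr}\log\cosh(Z/2)$ are analytic and $O(1/s^2)$. By Cauchy's theorem, their integrals along the imaginary axis vanish. Their real parts are even in $\omega$. Finally, $I-X^2=\cosh^{-2}(Z/2)$, so
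$$\log|\det(I-X^2)|=-2\operatorname{Re}\operatorname{tr}\log\cosh(Z/2).\qquad∎$$

*Proof of Theorem 4.1.* Suppose first that $G$ is strongly positive real. Apply Theorem 3.1 with $\delta=0$ to $G(j\omega)$, integrate, and use Lemma 4.2 with $F=G$. This gives $\mathcal E_\phi(G)\le K^2\mathcal E_\sigma(G)$. The inequality is strict because $G(j\omega)\ne I$ on an interval.

For the remaining assertions, let $G_0=G/g$. By (4.1), the phases of $G_0(j\omega)$ are the deviations of the phases of $G(j\omega)$ from their mean. They sum to zero and their spread is less than $\pi$. Therefore
$$|\phi_i(G_0(j\omega))|<\frac{m-1}{m}\,\pi=\frac\pi2+\delta_m,\qquad \delta_m=\frac\pi2-\frac\pi m . \tag{4.2}$$
In particular, Lemma 4.2 applies to $F=G_0$. For $m=2$, (4.2) shows that the second hypothesis of part 2 is automatic.

The logarithmic gains of $G_0(j\omega)$ also sum to zero. Define the energies of $G_0$ by the same integrals as before. Then
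$$\mathcal E_\sigma(G)=\mathcal E_\sigma(G_0)+e,\qquad\mathcal E_\phi(G)=\mathcal E_\phi(G_0)+e, \tag{4.3}$$
where
$$e=m\int_0^\infty\log^2|g(j\omega)|\,d\omega=m\int_0^\infty\big(\operatorname{Im}\log g(j\omega)\big)^2d\omega .$$
These two expressions for $e$ agree by Cauchy's theorem applied to $\log^2g$.

Integrating Lemma 2.1 gives $\mathcal E_\sigma(G_0)\le\mathcal E_\phi(G_0)$. By continuity, equality holds exactly when $G_0(j\omega)$ is normal for all $\omega$. Together with (4.3), this proves part 1.

Integrating Theorem 3.1 with $\delta=\delta_m$ gives part 3 for $G_0$. By (4.3), part 3 holds for $G$ as well.

Under the second hypothesis of part 2, $G_0(j\omega)$ is strictly accretive. Hence $\mathcal E_\phi(G_0)\le K^2\mathcal E_\sigma(G_0)$, with strict inequality unless $G_0=I$. If $G_0=I$, then $e>0$ because $G\ne I$. In both cases, (4.3) gives $\mathcal E_\phi(G)<K^2\mathcal E_\sigma(G)$. ∎

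## 5. Sharpness and Consequences

Parts 1 and 2 of Theorem 4.1 cannot be improved in any dimension.

**Theorem 5.1.** *Let $m\ge2$. As $G\neq I$ ranges over the strongly positive real $m\times m$ systems with $G(\infty)=I$, the ratio $\sqrt{\mathcal E_\phi(G)/\mathcal E_\sigma(G)}$ takes exactly the values in $[1,K)$. The same is true as $G\ne I$ ranges over $\mathfrak M_2$.*

*Proof.* By Theorem 4.1, the ratio lies in $[1,K)$. The value $1$ is attained by $\frac{s+2}{s+1}I$.

Let $f_n$ be the Butterworth filter of order $n$, so that $|f_n(j\omega)|^2=1/(1+\omega^{2n})$. For $0<\rho<1$, define
$$G_{n,\rho}(s)=\operatorname{diag}\left\{\begin{bmatrix}1&2\rho f_n(s)\\0&1\end{bmatrix},\ I_{m-2}\right\}.$$
This system is strongly positive real and equals $I$ at infinity. Put $y=\rho|f_n(j\omega)|$. By (P3), its nonzero phases are $\pm\arcsin y$. Its nonzero logarithmic gains are $\pm\operatorname{arcsinh}y$.

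As $n\to\infty$, $y$ tends to $\rho$ on $(0,1)$ and to $0$ on $(1,\infty)$. Also $y\le\rho\min\{1,1/\omega\}$. By dominated convergence, the ratio tends to
$$\frac{\arcsin\rho}{\operatorname{arcsinh}\rho},$$
which approaches $K$ as $\rho\to1$. For fixed $n$, the ratio is continuous in $\rho$ and tends to $1$ as $\rho\to0$. Hence every value in $(1,K)$ is attained. ∎

The normalization at infinity arises naturally in feedback loops.

**Corollary 5.2.** *Let $m\geq2$, let $L\in\mathcal{RH}_\infty^{m\times m}$ be strictly proper, and let $S=(I+L)^{-1}$. Suppose that $L$ is positive real, or that $m=2$ and $S$ is stable and frequency-wise sectorial. Then*
$$\mathcal E_\sigma(S)\le\mathcal E_\phi(S)\le K^2\,\mathcal E_\sigma(S).$$

*Proof.* In the first case, $I+L$ is strongly positive real, and so is $S$. In the second case, $S\in\mathfrak M_2$. Theorem 4.1 applies unless $S=I$, when the claim is trivial. ∎

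For such loops, coupling among the channels can increase the phase energy obtainable from a given gain energy, but only by a factor below $K^2\approx3.18$. For example, suppose that $k$ phases of $S$ have magnitude at least $\theta$ on a band of positive frequencies of width $\Omega$. Then $\mathcal E_\sigma(S)\ge k\,\Omega\,\theta^2/K^2$, whatever the order of $L$.

Two other normalizations reduce to the one used here.

* If $G(\infty)=D$ is symmetric positive definite, the results apply to $D^{-1/2}GD^{-1/2}$, which has the same phases as $G$.
* If $G(0)=I$, they apply to $G(1/s)$. The measure $d\omega$ in both energies is then replaced by $d\omega/\omega^2$.

## 6. Conclusion

We have shown that the gain curves and the phase curves of the MIMO Bode plot control each other in $\mathcal L_2$. This holds for stable, minimum-phase, frequency-wise sectorial systems normalized at infinity, with constants independent of size and order. For strongly positive real systems of any size $m\geq2$, and for all $2\times2$ systems in the class, the possible ratios of the two norms form exactly the interval $\big[1,\ \pi/(2\log(1+\sqrt2))\big)$.

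Two questions remain open. For $m\ge3$, the best upper constant for the norm ratio on the whole class $\mathfrak M_m$ lies between $K$ and $K\sqrt{1+(1-2/m)^2}$, and we have not determined it. For systems with phases in $[-\alpha,\alpha]$, $\alpha<\pi/2$, the examples of Section 5 show that the best constant is at least $\alpha/\operatorname{arcsinh}(\sin\alpha)$. We do not know whether equality holds.

## References

[1] B. D. O. Anderson and M. Green, *Hilbert transform and gain/phase error bounds for rational functions*, IEEE Trans. Circuits Syst., 35 (1988), pp. 528–535.

[2] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, 1945.

[3] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[4] J. Chen, *Multivariable gain-phase and sensitivity integral relations and design tradeoffs*, IEEE Trans. Automat. Control, 43 (1998), pp. 373–385.

[5] W. Chen, D. Wang, S. Z. Khong, and L. Qiu, *A phase theory of multi-input multi-output linear time-invariant systems*, SIAM J. Control Optim., 62 (2024); arXiv:2105.03630.

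[6] J. E. Cohen, *Spectral inequalities for matrix exponentials*, Linear Algebra Appl., 111 (1988), pp. 25–28.

[7] S. Drury and M. Lin, *Singular value inequalities for matrices with numerical ranges in a sector*, Oper. Matrices, 8 (2014), pp. 1143–1148.

[8] J. S. Freudenberg and D. P. Looze, *Frequency Domain Properties of Scalar and Multivariable Feedback Systems*, Springer, 1988.

[9] S. Furtado and C. R. Johnson, *Spectral variation under congruence*, Linear Multilinear Algebra, 49 (2001), pp. 243–259.

[10] J.-L. Krivine, *Sur la constante de Grothendieck*, C. R. Acad. Sci. Paris Sér. A, 284 (1977), pp. 445–446.

[11] S. K. Pichorides, *On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov*, Studia Math., 44 (1972), pp. 165–179.

[12] I. Postlethwaite and A. G. J. MacFarlane, *A Complex Variable Approach to the Analysis of Linear Multivariable Feedback Systems*, Springer, 1979.

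[13] S. Yu. Rotfel'd, *Remarks on the singular numbers of a sum of completely continuous operators*, Funct. Anal. Appl., 1 (1967), pp. 252–253.

[14] W. So, *Equality cases in matrix exponential inequalities*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1154–1158.

[15] R. C. Thompson, *Convex and concave functions of singular values of matrix sums*, Pacific J. Math., 66 (1976), pp. 285–290.

[16] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, *On the phases of a complex matrix*, Linear Algebra Appl., 593 (2020), pp. 152–179.

[17] D. Zhao, A. Ringh, L. Qiu, and S. Z. Khong, *Low phase-rank approximation*, Linear Algebra Appl., 639 (2022), pp. 177–204.
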